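# PROXIMAL ELLIPTIC REGULARIZATION OF A PARABOLIC OBSTACLE PROBLEM – FAILURE OF STRONG CONVERGENCE AND LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaplan and Tichatschke introduced a proximal version of elliptic regularization for parabolic variational inequalities and proved its weak convergence. We show that the convergence need not be strong. The example is the obstacle problem for the heat operator on any bounded domain, with zero data and the constraints $u\ge0$, $u(T)=0$. The time derivatives of the iterates concentrate at $t=T$. For a constant regularization parameter, this happens from every non-zero feasible starting point if and only if $aT<\pi$, where $a$ is the first Dirichlet eigenvalue. The $L^2$-error is then at least of order $1/k$. For bounded variable parameters $\chi_k$, it happens on an open dense set of starting points whenever $\sum_k(\chi_k\sum_{j\le k}\chi_j^{-1})^{-2}<\infty$. If this series diverges, the method converges strongly from all starting points in the first spatial mode. Hence the criterion is exact for the one-dimensional problem which governs that mode.

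*2020 Mathematics Subject Classification.* 47J20, 47J25, 35K85, 65K15.

*Key words and phrases.* Parabolic variational inequalities, proximal point methods, elliptic regularization, strong convergence.

## 1. INTRODUCTION

Let $\Omega\subset\mathbb R^n$ be bounded, open and connected, let $T>0$, and put $\Omega_T=\Omega\times(0,T)$. We equip $H_0^1(\Omega)$ with the Dirichlet norm, so that $J=-\Delta:H^1_0(\Omega)\to H^{-1}(\Omega)$ is an isometry. Set
$$\mathcal V=L^2(0,T;H_0^1(\Omega)),\qquad X=\{u\in\mathcal V:\ \partial_tu\in\mathcal V',\ u(0)=0\},$$
$$(u,z)_*=\int_0^T\langle\partial_tu,J^{-1}\partial_tz\rangle\,dt,\qquad |u|^2=(u,u)_*,\qquad \|u\|_X^2=\|u\|^2_{\mathcal V}+|u|^2 .$$
Recall that $X\subset C([0,T];L^2(\Omega))$. With the heat operator $\mathcal Q=\partial_t-\Delta$ and the closed convex cone
$$K=\{u\in X:\ u\ge0,\ u(T)=0\},$$
our object is the obstacle problem
$$\text{(P)}\qquad\text{find } u\in K:\quad\langle\mathcal Qu,z-u\rangle\ge0\quad\forall z\in K.$$
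Its only solution is $u=0$. Given $u^1\in X$ and parameters $0<\chi_k\le\bar\chi<\infty$, *proximal elliptic regularization* generates iterates by
$$(\mathrm P^k)\qquad\text{find } u^{k+1}\in K:\quad \chi_k(u^{k+1}-u^k,z-u^{k+1})_*+\langle\mathcal Qu^{k+1},z-u^{k+1}\rangle\ge0\quad\forall z\in K.$$

KAPLAN and TICHATSCHKE [10, Appendix I] proposed this method, for general parabolic operators and closed convex sets, as a proximal counterpart of the elliptic regularization of LIONS [12]; see also [11]. It is their generalized proximal point method with the regularizing functional $h(u)=\frac12|u|^2$.

Theorem 1 in [10] yields weak convergence in $X$ to the solution $u^*$, and its proof yields strong convergence in $\mathcal V$. Strong convergence in $X$ is obtained there under the extra hypothesis $h(u^k)\to h(u^*)$. As far as we know, it has not been decided whether this hypothesis holds automatically for parabolic problems.

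For the abstract proximal point method, the relevant earlier work is the following.

- The question of strong convergence, raised by ROCKAFELLAR [14], was answered negatively by GÜLER [8], who built on an example of BAILLON [1].
- The cone constructed by HUNDAL [9] led to further counterexamples for proximal and splitting methods (cf. [2], [3], [7]). A recent family of examples is given in [4].
- Additional structure can restore strong convergence. This is so for odd operators [6] and, in the case of projection methods, for several problems on the positive cone of a Hilbert lattice [5].

In those counterexamples the function or the set is designed for the purpose, so they do not settle the case of a prescribed differential operator with pointwise constraints. In (P), the operator, the metric and the constraints are all standard.

We shall show that strong convergence fails for (P), and determine how the failure depends on $T$ and on $\{\chi_k\}$. Let $a>0$ be the first Dirichlet eigenvalue of $-\Delta$ in $\Omega$, let $\varphi>0$ be its $L^2$-normalized eigenfunction, and put
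$$\lambda_k=a/\chi_k,\qquad s_k=\lambda_1+\dots+\lambda_k,\qquad s_0=0 .$$
Note that $s_k\to\infty$. We say that $\{u^k\}$ **concentrates** if, for some $c>0$ and all large $k$,
$$\int_{T-10/s_k}^T\|\partial_tu^{k+1}\|^2_{H^{-1}}dt\ge c,\qquad \|u^{k+1}\|_{L^2(\Omega_T)}\ge\frac c{s_k},\qquad \max_t\|u^{k+1}(t)\|_{L^2(\Omega)}\ge\frac c{\sqrt{s_k}} .\tag{1.1}$$
Such a sequence does not converge strongly in $X$. The results are as follows.

- For constant $\chi_k$, the iterates concentrate for *every* $u^1\in K\setminus\{0\}$ if and only if $aT<\pi$ (Theorem 1).
- For any $T$, they concentrate for an open dense set of starting points if
$$\sum_{k=1}^\infty(\lambda_k/s_k)^2<\infty\tag{1.2}$$
(Theorem 2). This includes $\chi_k=\exp(-k^\gamma)$ with $0\le\gamma<1/2$.
- If (1.2) fails, they converge strongly for all starting points of the form $\varphi(y)f(t)$ (Theorem 3).

Section 2 reduces the iteration to a scalar inequality. In Section 3 we construct explicit test functions, based on the self-similar profile $s^{-1/2}\sin^2\sqrt{s(T-t)}$, and prove Theorem 1. Variable parameters are treated in Section 4. Section 5 discusses the terminal condition and what remains open.

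## 2. THE FIRST SPATIAL MODE

We have $\langle\mathcal Qu,u\rangle=\|u\|_{\mathcal V}^2+\frac12\|u(T)\|^2_{L^2(\Omega)}$. Thus the bilinear form in $(\mathrm P^k)$ is continuous and coercive on $X$, and $(\mathrm P^k)$ has exactly one solution by the Lions–Stampacchia theorem [13]. Since $K$ is a cone, $(\mathrm P^k)$ means that $u^{k+1}\in K$ and
$$\chi_k(u^{k+1}-u^k,z)_*+\langle\mathcal Qu^{k+1},z\rangle\ge0\quad\forall z\in K,\tag{2.1}$$
with equality for $z=u^{k+1}$. The equality gives
$$|u^{k+1}|^2+|u^{k+1}-u^k|^2+2\chi_k^{-1}\|u^{k+1}\|_{\mathcal V}^2=|u^k|^2 .\tag{2.2}$$
Hence $u^k\to0$ in $\mathcal V$ and $u^k\rightharpoonup0$ in $X$. Strong convergence in $X$ holds exactly when the non-increasing sequence $|u^k|$ tends to zero. By the monotonicity of $\mathcal Q$, the distance $|u^k-\tilde u^k|$ between two sequences of iterates is also non-increasing.

It is convenient to reverse time, $x=T-t$. A prime denotes the derivative in $x$, and $\|\cdot\|$ is the $L^2$-norm in $x$. Integrals without limits are taken over $(0,T)$. Put
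$$W=\{w\in H^1(0,T):w(T)=0\},\qquad\mathcal C=\{w\in H_0^1(0,T):w\ge0\},\qquad[w,z]=\int w'z' .$$
Define $\Pi:X\to W$ and $E:W\to X$ by
$$(\Pi u)(x)=\int_\Omega u(y,T-x)\varphi(y)\,dy,\qquad(Ew)(y,t)=\varphi(y)w(T-t).$$
Then $\Pi K\subset\mathcal C$ and $E\mathcal C\subset K$. For $w=\Pi u$ we have
$$|w(x)|\le\|u(T-x)\|_{L^2(\Omega)},\qquad|w'(x)|^2\le a\|\partial_tu(T-x)\|^2_{H^{-1}} .\tag{2.3}$$
Throughout, $w^k=\Pi u^k$. By (2.2) and (2.3), $\|(w^k)'\|\le\sqrt a\,|u^1|$.

**Lemma 1.** *For every $u^1\in X$ and $k\ge1$ we have $w^{k+1}\in\mathcal C$ and*
$$[w^{k+1}-w^k,z]+\lambda_k\int\big(aw^{k+1}-(w^{k+1})'\big)z\ge0\quad\forall z\in\mathcal C.\tag{2.4}$$
*If $u^1\in EW$, then $u^k=Ew^k$ for all $k$, and (2.4) is an equality for $z=w^{k+1}$.*

*Proof.* Since $J\varphi=a\varphi$, for $u\in X$ and $z\in W$ we have
$$(u,Ez)_*=\tfrac1a[\Pi u,z],\qquad\langle\mathcal Qu,Ez\rangle=\int\big(a\Pi u-(\Pi u)'\big)z,\qquad\langle\mathcal QEz,u\rangle=\int(az-z')\,\Pi u .$$
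The first two identities turn (2.1), tested with $Ez$, into (2.4).

Now let $u^k=Ew^k$. By the Lions–Stampacchia theorem in $H_0^1(0,T)$, exactly one $w\in\mathcal C$ satisfies (2.4) in place of $w^{k+1}$, with equality for $z=w$. By the first and third identities, $Ew$ solves $(\mathrm P^k)$. Hence $u^{k+1}=Ew$. □

On the invariant subspace $EW$, the method is therefore the classical proximal point method in $H^1_0(0,T)$ for the linear complementarity problem
$$w\ge0,\qquad aw-w'\ge0,\qquad w\,(aw-w')=0.\tag{2.5}$$
The lower bounds below use only the linear inequality (2.4). For this reason they also apply to starting points outside $EW$.

## 3. CONCENTRATION OF THE ITERATES

Let $p=\pi^2$, and define
$$U(\xi)=\sin^2\sqrt\xi,\qquad P(\xi)=\xi(p-\xi)^2\qquad(0\le\xi\le p),$$
with $U=P=0$ for $\xi>p$. Both functions belong to $W^{2,\infty}(0,\infty)$ and are smooth on $[0,p]$. The quotient $P/U$ is bounded on $(0,p)$. Differentiation gives
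$$U'(\xi)=\frac{\sin2\sqrt\xi}{2\sqrt\xi},\qquad\xi U''+\tfrac12U'+U=\tfrac12\qquad(0<\xi<p).\tag{3.1}$$

For a fixed $\beta\ge0$, our test functions are
$$Z_s(x)=s^{-1/2}U(sx)-\beta s^{-3/2}P(sx).$$
We call $s$ *admissible* if
$$s\ge\max\Big\{1,\ p/T,\ 4p^2\beta,\ \beta\sup_{(0,p)}P/U\Big\}.$$
For admissible $s$, the function $Z_s$ belongs to $\mathcal C$ and vanishes for $x\ge p/s$. Since $s\ge1$ and $\beta/s\le1$, there is an absolute constant $c_1$, independent of $\beta$, such that almost everywhere
$$|Z_s|+|\partial_sZ_s|+|\partial_sZ_s'|\le c_1s^{-1/2},\qquad|Z_s'|\le c_1s^{1/2},\qquad|Z_s''|\le c_1s^{3/2}.\tag{3.2}$$
For fixed $x$, both $Z_s(x)$ and $Z_s'(x)$ are locally Lipschitz in $s$.

**Lemma 2.** *For admissible $s$ and $w\in\mathcal C$,*
$$\int w'\,(\partial_sZ_s'+Z_s)\ge\frac\beta4\,s^{-1/2}\int_0^{p/s}w .$$

*Proof.* The function $F=\partial_sZ_s'+Z_s$ vanishes for $x>p/s$. For $x<p/s$, relation (3.1) gives
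$$F(x)=\tfrac12s^{-1/2}-\beta s^{-3/2}G(sx),\qquad G=\xi P''-\tfrac12P'+P .$$
Here $G(p)=2p^2$, so $F(p/s-)\ge0$ by admissibility. Moreover, since $6<p<9.87$,
$$G'(\xi)=3\xi^2-(4p-9)\xi+p^2-2p\ \ge\ \frac{63-4(p-6)^2}{12}>\frac14 .$$
The assertion follows from
$$\int w'F=w(p/s)\,F(p/s-)+\beta s^{-1/2}\int_0^{p/s}w(x)\,G'(sx)\,dx.\qquad\square$$

**Lemma 3.** *For every $u^1\in X$, every $k\ge1$ and every admissible $s$,*
$$[w^{k+1},Z_{s+\lambda_k}]-[w^k,Z_s]\ge\Big(\frac\beta4-c_1(a+\lambda_k+a\lambda_k)\Big)I,\tag{3.3}$$
*where*
$$I=\int_s^{s+\lambda_k}\sigma^{-1/2}\int_0^{p/\sigma}w^{k+1}\,dx\,d\sigma\ \ge0 .$$

*Proof.* Write $w=w^{k+1}$ and $\lambda=\lambda_k$. By (2.4) with $z=Z_s$, the left side of (3.3) is at least
$$[w,Z_{s+\lambda}-Z_s]+\lambda\int(w'-aw)Z_s=\int_s^{s+\lambda}\big(A_1(\sigma)+A_2(\sigma)\big)\,d\sigma,$$
where
$$A_1(\sigma)=\int w'(\partial_\sigma Z_\sigma'+Z_\sigma)-a\int wZ_\sigma,\qquad A_2(\sigma)=\int(w'-aw)(Z_s-Z_\sigma).$$
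Lemma 2 and (3.2) give
$$A_1(\sigma)\ge\Big(\frac\beta4-ac_1\Big)\sigma^{-1/2}\int_0^{p/\sigma}w .$$
For $A_2$ we integrate by parts in $x$ and use (3.2) together with the support of $Z_\tau$:
$$A_2(\sigma)=\int_s^\sigma\!\!\int w\,(\partial_\tau Z_\tau'+a\,\partial_\tau Z_\tau)\,dx\,d\tau\ge-(1+a)c_1I .$$
Integration in $\sigma$ completes the proof. □

**Lemma 4.** *If $\tau_k/s_k\to1$ and $\liminf_k\,[w^{k+1},Z_{\tau_k}]>0$, then $\{u^k\}$ concentrates.*

*Proof.* For $w\in\mathcal C$ and admissible $\tau$ we have $[w,Z_\tau]=\int w'Z_\tau'=-\int wZ_\tau''$. By (3.2), this number is bounded above by each of
$$c_1\sqrt p\,\|w'\|_{L^2(0,p/\tau)},\qquad c_1\sqrt p\,\tau\|w\|,\qquad c_1p\sqrt\tau\,\max w .$$
For large $k$ we have $p/\tau_k<10/s_k$, so (2.3) yields (1.1). □

For the rest of this section let $\chi_k\equiv\chi$ and $\lambda=a/\chi$. For $u^1\in K$ put
$$n_k=\int w^k=\int_{\Omega_T}u^k\varphi\ \ge0,$$
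and let $R$ be the radius of convergence of $\sum n_kr^k$. Since $\{n_k\}$ is bounded, $R\ge1$. The next argument follows the pattern of Pringsheim's theorem on power series with non-negative coefficients.

**Lemma 5.** *Let $u^1\in K$ and $R<\infty$. Then there is no pair $Y\in\mathcal C\cap C^2[0,T]$, $\zeta\in L^\infty(0,T)$ such that*
$$\int w^k\zeta\ge0\quad\forall k,\qquad\operatorname*{ess\,sup}_{(0,T)}\big\{(R-1)Y''+\lambda(Y'+aY+\zeta)\big\}<0.\tag{3.4}$$

*Proof.* For any $Y\in\mathcal C\cap C^2[0,T]$, put $e_k=\int w^kY''=-[w^k,Y]$. Then (2.4) with $z=Y$ reads
$$e_k-e_{k+1}+\lambda\int w^{k+1}(Y'+aY)\ge0.\tag{3.5}$$
Suppose that (3.4) holds. Then there is $\varepsilon>0$ such that
$$(r-1)Y''+\lambda(Y'+aY+\zeta)\le-\varepsilon\quad\text{a.e.}$$
for all $r<R$ close to $R$. Adding $\lambda\int w^{k+1}\zeta\ge0$ to (3.5), we get
$$e_k-re_{k+1}\ge\varepsilon n_{k+1}.$$

Multiply by $r^k$ and sum over $k\ge l$. Since $|e_k|\le\|Y''\|_\infty n_k$ and $r^kn_k\to0$, this gives
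$$\varepsilon\sum_{k\ge l}r^kn_{k+1}\le\|Y''\|_\infty\,r^ln_l .$$
Let $r\uparrow R$. The tails $t_l=\sum_{k\ge l}R^kn_k$ are then finite and satisfy $t_{l+1}\le N(t_l-t_{l+1})$, with $N=R\|Y''\|_\infty/\varepsilon$. Thus $t_l$, and with it $R^ln_l$, decays geometrically. This contradicts the definition of $R$. □

**Theorem 1.** *Let $\chi_k\equiv\chi>0$.*

(i) *For every $u^1\in X$, either $\{u^k\}$ concentrates or $\limsup_k\big(\int_{\Omega_T}u^k\varphi\big)^{1/k}<1$.*

(ii) *If $aT<\pi$, then $\{u^k\}$ concentrates for every $u^1\in K\setminus\{0\}$.*

(iii) *If $aT\ge\pi$, there are $u^1\in K\setminus\{0\}$ and $\rho\in(0,1)$ such that $u^k=\rho^{k-1}u^1$ for all $k$.*

*Proof.* (i) Dropping the first step, we may assume $u^1\in K$. Suppose that $\{u^k\}$ does not concentrate. We must show that $R\ne1$.

Fix $\beta=4c_1(a+\lambda+a\lambda)$. By Lemma 3, the sequence $j\mapsto[w^{k+j},Z_{s+j\lambda}]$ is non-decreasing for every $k$ and every admissible $s$. By Lemma 4, its first term cannot be positive. Hence
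$$\int w^kZ_s''\ge0\qquad\text{for all } k \text{ and all admissible } s.\tag{3.6}$$

By (3.1), the function $(1-U'(\xi))/\xi$ extends to a positive continuous function on $[0,p]$. Choose $\gamma>0$ with $1-U'(\xi)\ge2\gamma\xi$ on this interval, and put
$$\theta(\xi)=1-U'(\xi)-\gamma\xi\qquad(0\le\xi\le p).$$
Then $\theta(0)=0$, $\theta(\xi)\ge\gamma\xi$ and $\theta'(p-)=-\frac1{2p}-\gamma<0$. Extend $\theta$ to a $C^2$-function on $[0,\infty)$ which, on $[p,\infty)$, is non-increasing and bounded below by some $\theta_0>0$. Define
$$Y(x)=s^{1/2}\theta(sx)\,\psi(x),\qquad\psi(x)=(1-x/T)e^{-ax}.$$
Then $Y\in\mathcal C\cap C^2[0,T]$ and
$$Y'+aY=s^{3/2}\theta'(sx)\psi(x)-T^{-1}s^{1/2}\theta(sx)e^{-ax}.$$

On $(0,p/s)$ we have $\psi=1+O(1/s)$ and $\theta'(sx)+U''(sx)=-\gamma$. Therefore, uniformly on this interval,
$$Y'+aY+Z_s''\le s^{3/2}\big(-\gamma+O(1/s)\big).$$
On $(p/s,T)$ we have
$$Y'+aY+Z_s''\le-T^{-1}s^{1/2}\theta_0e^{-aT}.$$
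If $R=1$, then by (3.6) the pair $Y$, $\zeta=Z_s''$ satisfies (3.4) for large $s$. Lemma 5 excludes this, so $R>1$.

(ii) In view of (i), it suffices to exclude $1<R\le\infty$. Inequality (3.5) with $Y=x(T-x)$ gives
$$\big(2+\lambda\|Y'+aY\|_\infty\big)n_{k+1}\ge2n_k .$$
Since $n_1>0$, it follows that $R<\infty$.

Suppose that $R>1$, and put
$$\kappa=\frac{R-1}\lambda,\qquad\omega(x)=\cos\Big(a\Big(x-\frac T2\Big)\Big)-\cos\frac{aT}2,\qquad Y=e^{-x/(2\kappa)}\omega .$$
Because $aT<\pi$, we have $Y\in\mathcal C$ and $\cos(aT/2)>0$. Using $a-\frac1{4\kappa}\le\kappa a^2$, we find
$$e^{x/(2\kappa)}\big(\kappa Y''+Y'+aY\big)=\kappa\omega''+\Big(a-\frac1{4\kappa}\Big)\omega\le\kappa(\omega''+a^2\omega)=-\kappa a^2\cos\frac{aT}2<0 .$$
So (3.4) holds with $\zeta=0$, contrary to Lemma 5.

(iii) The minimum of $\kappa\pi^2/T^2+1/(4\kappa)$ over $\kappa>0$ equals $\pi/T\le a$. Hence this expression equals $a$ for some $\kappa>0$. The function $w=e^{x/(2\kappa)}\sin(\pi x/T)$ then belongs to $\mathcal C$ and solves
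$$\kappa w''-w'+aw=0 .$$
With $\rho=(1+\lambda\kappa)^{-1}$, the functions $w^k=\rho^{k-1}w$ satisfy (2.4) with equality for every $z\in\mathcal C$. By the proof of Lemma 1, the iterates starting from $Ew$ are $\rho^{k-1}Ew$. □

**Remark 1.** Problem (P) satisfies the assumptions of parts (i) and (ii) of Theorem 1 in [10], with exact data and $\mathcal B=-\Delta$. Thus the extra hypothesis in part (iii) of that theorem cannot be omitted in the parabolic application.

Moreover, in case (ii) above, (1.1) gives $\|u^k\|_{L^2(\Omega_T)}\ge c/k$. So the strong monotonicity of $\mathcal Q$ in the norm of $\mathcal V$ does not produce a linear rate even in $L^2$. By Hölder's inequality, (1.1) also gives
$$\|\partial_tu^k\|_{L^q(0,T;H^{-1})}\ge c\,k^{1/2-1/q}\qquad(2<q\le\infty)$$
for large $k$, however smooth $u^1$ may be.

## 4. VARIABLE REGULARIZATION PARAMETERS

Now $T>0$ and $0<\chi_k\le\bar\chi$ are arbitrary.

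**Theorem 2.** *Assume (1.2). Then there is an open dense set $\mathcal O\subset X$ such that $\{u^k\}$ concentrates for all $u^1\in\mathcal O$. Moreover, $\mathcal O\cap K$ is dense in $K$, and $\mathcal O\cap E\mathcal C$ is dense in $E\mathcal C$.*

*Proof.* Take $\beta=0$. Since $w^{k+1}(x)\le\sqrt{ax}\,|u^1|$, the integral in Lemma 3 satisfies
$$I\le\sqrt a\,p^{3/2}|u^1|\,\lambda_ks^{-2}.$$
Also, $a\le\bar\chi\lambda_k$. Apply Lemma 3 at step $j$ with $s+s_{j-1}$ in place of $s$, and sum over $j\le k$. With a constant $c_2$ depending only on $a$ and $\bar\chi$, we obtain
$$[w^{k+1},Z_{s+s_k}]\ge[w^1,Z_s]-c_2|u^1|\,\varepsilon(s),\qquad\varepsilon(s)=\sum_{j=1}^\infty\frac{\lambda_j^2}{(s+s_{j-1})^2}.$$
Condition (1.2) implies $s_{j-1}/s_j\to1$. Hence $\varepsilon(s)$ is finite, and $\varepsilon(s)\to0$ as $s\to\infty$ by dominated convergence.

The set
$$\mathcal O=\{u\in X:\ [\Pi u,Z_s]>c_2|u|\,\varepsilon(s)\ \text{ for some admissible } s\}$$
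is open. By Lemma 4, each of its points generates a concentrating sequence.

Let $u\in X$ and $\delta>0$. The number $[Z_s,Z_s]=\int_0^p(U')^2\,d\xi>0$ does not depend on $s$, and $\|EZ_s\|_X$ is bounded in $s$. Since the support of $Z_s$ shrinks to a point, $[\Pi u,Z_s]\to0$. Consequently $u+\delta EZ_s\in\mathcal O$ for large $s$. As $EZ_s\in E\mathcal C\subset K$, all three density assertions follow. □

We turn to the converse on $EW$. In the next two lemmas $u^1=Ew^1$ with $w^1\in\mathcal C$, and we put
$$g_k=\frac{(w^{k+1}-w^k)'}{\lambda_k},\qquad b_k(x)=w^{k+1}(x)+a\int_x^Tw^{k+1},\qquad m_k=g_k+b_k .$$

**Lemma 6.** *The function $m_k$ has a non-increasing representative on $(0,T)$. It is constant on each open interval on which $w^{k+1}>0$, and $0\le m_k\le\max b_k$.*

*Proof.* After integration by parts, (2.4) reads $\int m_kz'\ge0$ for all $z\in\mathcal C$. So $m_k$ is non-increasing. Equality holds for $z=w^{k+1}$. If $z$ is smooth with compact support in $\{w^{k+1}>0\}$, then $w^{k+1}\pm\varepsilon z\in\mathcal C$ for small $\varepsilon$, whence $\int m_kz'=0$. This proves the second assertion.

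Suppose that $m_k<0$ on a maximal interval $(x_0,T)$. Either $x_0=0$, or $m_k$ is not constant near $x_0$. In both cases $w^{k+1}(x_0)=0$. We have $g_k<0$ on $(x_0,T)$, whereas
$$\lambda_k\int_{x_0}^Tg_k=w^k(x_0)\ge0 .$$
This is a contradiction.

Likewise, suppose that $m_k>\max b_k$ on a maximal interval $(0,x_0)$. Then $w^{k+1}(x_0)=0$ and $g_k>0$ on $(0,x_0)$, whereas $\lambda_k\int_0^{x_0}g_k=-w^k(x_0)\le0$. □

From now on, all functions of $x$ are extended by zero to $x>T$, and $\|\cdot\|$ is the norm of $L^2(0,\infty)$. The following lemma shows that concentration cannot take place on a scale finer than $1/s_k$.

**Lemma 7.** *Let $w^1\in\mathcal C\cap C_c^\infty(0,T)$. There is a constant $c$ such that, for all $k$ with $s_k\ge1/T$, the derivative $v=(w^{k+1})'$ satisfies*
$$v\le c\sqrt{s_k}\quad\text{a.e. on }(0,2/s_k),\tag{4.1}$$
$$\|v(\cdot+\eta)-v\|^2\le c\,\eta s_k\qquad(0<\eta\le1/s_k).\tag{4.2}$$

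*Proof.* Below, $c$ denotes constants independent of $k$ and $\eta$. The norms $\|(w^j)'\|$ are bounded and $b_j(T)=0$. Hence $b_j\in H^1(0,\infty)$ and $\|b_j'\|\le c$. Summation over the steps gives
$$v=M+r,\qquad M=\sum_{j\le k}\lambda_jm_j,\qquad r=(w^1)'-\sum_{j\le k}\lambda_jb_j,\qquad\|r'\|\le cs_k .$$
By Lemma 6, $M$ is bounded. It is non-increasing on the whole half-line, because $m_j\ge0$. In particular, each $(w^j)'$ has a finite right limit at $0$.

To prove (4.1), let $\delta=1/s_k$. The functions $q_j(x)=w^j(x)/x\ge0$ extend continuously to $[0,\delta]$, with $q_j(0)=(w^j)'(0+)$. Put
$$D_j=q_j(0)-\min_{[0,\delta]}q_j\ \ge0 .$$
Then $D_1=0$. We claim that
$$D_{j+1}\le D_j+c\lambda_j\sqrt\delta .\tag{4.3}$$

Let $x_1$ be the smallest minimizer of $q_{j+1}$ on $[0,\delta]$. If $x_1=0$, then $D_{j+1}=0$ and (4.3) is trivial. Otherwise $q_{j+1}>q_{j+1}(x_1)\ge0$ on $(0,x_1)$. By Lemma 6, $m_j$ is constant there, and so
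$$(q_{j+1}-q_j)(0)-(q_{j+1}-q_j)(x_1)=\frac{\lambda_j}{x_1}\int_0^{x_1}\big(b_j(x)-b_j(0)\big)\,dx\le c\lambda_j\sqrt\delta .$$
This proves (4.3). It follows that
$$v(0+)\le D_{k+1}+q_{k+1}(\delta)\le cs_k\sqrt\delta+\|v\|/\sqrt\delta\le c\sqrt{s_k}.$$
Since $M$ is non-increasing, $v(x)\le v(0+)+\sqrt x\,\|r'\|$, and (4.1) follows.

For (4.2), let $\Phi(\alpha)=\alpha|\alpha|$. We use the elementary inequality
$$(\alpha_1-\alpha_2)^2\le2\big(\Phi(\alpha_1)-\Phi(\alpha_2)\big)\qquad(\alpha_1\ge\alpha_2).$$
Put $\varrho=r(\cdot+\eta)-r$. Then $\|\varrho\|\le c\eta s_k$ and
$$v+\varrho-v(\cdot+\eta)=M-M(\cdot+\eta)\ge0 .$$
Hence
$$\|v+\varrho-v(\cdot+\eta)\|^2\le2\int_0^\infty\big(\Phi(v+\varrho)-\Phi(v)\big)+2\int_0^\eta\Phi(v).$$
The first integral is at most $\|\varrho\|(2\|v\|+\|\varrho\|)$. By (4.1), the second is at most $c\eta s_k$. Since $\eta s_k\le1$, we obtain (4.2). □

**Theorem 3.** *If $\sum_k(\lambda_k/s_k)^2=\infty$, then $\|u^k\|_X\to0$ for every $u^1\in EW$. Consequently, the method converges strongly from all points of $EW$ if and only if this series diverges.*

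*Proof.* Dropping the first step preserves the divergence of the series, so we may assume $w^1\in\mathcal C$. The limit of $|u^k|$ is a Lipschitz function of $u^1$, and $\mathcal C\cap C_c^\infty(0,T)$ is dense in $\mathcal C$. We may therefore assume that Lemma 7 applies.

Fix $\varepsilon\in(0,1)$ and a large $k$. Put
$$w=w^{k+1},\qquad v=w',\qquad\eta=\frac\varepsilon{s_k},\qquad\vartheta(x)=\min\Big\{\frac x\eta,1\Big\},\qquad d=\frac{w(\cdot+\eta)-w}\eta .$$
The functions $\vartheta w(\cdot+\eta)$, $\vartheta w$ and $(1-\vartheta)w$ belong to $\mathcal C$. The last two add up to $w$, so (2.4) is an equality for each of them. Thus (2.4) remains valid for $z=\vartheta d$, that is,
$$\int v\,\vartheta d\le\int g_k(\vartheta d)'+a\int w\,\vartheta d .$$
We have $\|d\|\le\|v\|$ and $\|(\vartheta d)'\|\le3\|v\|/\eta$. Writing $\|v\|^2=\int v\,\vartheta d+\int v(v-\vartheta d)$, we conclude that
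$$\|v\|\le\frac3\eta\|g_k\|+a\|w\|+\|v-\vartheta d\| .$$

The function $d$ is an average of translates of $v$, so (4.2) gives $\|v-d\|\le c\sqrt\varepsilon$. By (4.1), $0\le w(x)\le c\sqrt{s_k}\,x$ on $(0,2\eta)$. Hence $|d|\le2c\sqrt{s_k}$ on $(0,\eta)$, and $\|(1-\vartheta)d\|\le2c\sqrt\varepsilon$. Altogether, with a constant $c$ independent of $k$ and $\varepsilon$,
$$\|(w^{k+1})'\|\le\frac3\varepsilon\,s_k\|g_k\|+a\|w^{k+1}\|+c\sqrt\varepsilon.\tag{4.4}$$

By (2.2), $\|w^k\|\to0$ and
$$\sum_k(\lambda_k/s_k)^2\big(s_k\|g_k\|\big)^2=a\sum_k|u^{k+1}-u^k|^2<\infty .$$
The divergence assumption therefore forces $\liminf_k s_k\|g_k\|=0$. The sequence $\|(w^k)'\|=\sqrt a\,|u^k|$ is non-increasing, so (4.4) shows that its limit is at most $c\sqrt\varepsilon$. Letting $\varepsilon\to0$ proves the first assertion. The second follows from the first and Theorem 2. □

**Remark 2.** Condition (1.2) holds when $\chi_k$ stays between two positive constants, and for $\chi_k=k^{-\gamma}$ with any $\gamma>0$. For $\chi_k=\exp(-k^\gamma)$ with $0<\gamma<1$, one has $\lambda_k/s_k\sim\gamma k^{\gamma-1}$. Within this family, the proximal point method for (2.5) converges strongly from all starting points exactly when $\gamma\ge1/2$.

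## 5. THE TERMINAL CONDITION

The condition $u(T)=0$ does not change the solution of (P), but it acts on the auxiliary problems. It can be replaced by a continuous upper obstacle.

**Example 1.** Let
$$K_1=\{u\in X:\ 0\le u(y,t)\le\sqrt{T-t}\ \text{ a.e. in }\Omega_T\}\subset K .$$
Take $u^1=Ew^1$ with $w^1\in\mathcal C$ and $\|\varphi\|_\infty\|(w^1)'\|\le1$. By Lemma 1 and (2.2), the iterates for $K$ satisfy
$$u^k(y,t)=\varphi(y)\,w^k(T-t)\le\|\varphi\|_\infty\|(w^k)'\|\sqrt{T-t}\le\sqrt{T-t}.$$
Hence they are also the iterates for $K_1$. By Theorem 2, under (1.2) there are starting points of this kind for which they concentrate. If $\chi_k$ is constant and $aT<\pi$, then by Theorem 1 they concentrate for every non-zero starting point of this kind.

Two questions are not decided here. The first is whether strong convergence can fail for the single constraint $u\ge0$. The second is whether Theorem 3 extends from $EW$ to all starting points in $X$.
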